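# A Converse to the All-Layer Margin Bound and the Hardness of Certifying Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical norm-based generalization bounds for relu networks are easy to evaluate but grow exponentially with depth. The all-layer margin of Wei and Ma removes this growth, but no efficient way to evaluate it is known. One might hope that some other, tractable quantity does equally well. We show that none does, under standard complexity assumptions. 1) We prove an unconditional converse to the all-layer margin bound. For a network with a weak, wide branch of Gaussian weights, on high-dimensional data, *every* valid generalization bound is at least the fraction of examples with small all-layer margin. The margin threshold is sharp up to one logarithmic factor. 2) We deduce that, unless NP ⊆ BPP, every polynomial-time bound is vacuous on some ordinary relu networks whose all-layer margin bound is close to $n^{-1/2}$. Bounds with short proofs fail as well, unless the polynomial hierarchy collapses. 3) At depth $r$ and ratio $K$ of Euclidean weight norm to all-layer margin, efficient bounds need $K^{2r-2-o(1)}$ examples. The product of Frobenius norms needs $O(K^{2r})$, so it is optimal up to the contribution of one layer.

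## 1 Introduction

A generalization bound reads a trained network and its training set and returns a guarantee on the test error. Suppose a relu network with weights $W_1,\dots,W_r$ fits $n$ unit-norm examples with output margin $\gamma$. The standard guarantee (Golowich et al., 2018) is

$$\text{Test error}\ \lesssim\ \frac{\sqrt r\,\prod_i\|W_i\|_{\rm fro}}{\gamma\sqrt n}+\text{low order terms}.\tag{1.1}$$

It is easy to evaluate, and it is exponential in the depth. Wei and Ma (2020) replaced $\gamma$ by the *all-layer margin* $m$, the size of the smallest simultaneous perturbation of all layers that causes a mistake. Up to logarithms, they obtained

$$\text{Test error}\ \lesssim\ \frac{\sum_i\|W_i\|_{1,1}}{m\sqrt n}+\text{low order terms}.\tag{1.2}$$

The product has become a sum, but $m$ is the value of a nonconvex program. For smooth activations, Wei and Ma bound $m$ from below using Jacobians. For relu, the lower bounds they discuss bring back either the product of norms or the inverse pre-activations.

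Showing that $m$ is hard to compute would not settle the matter. A large margin is only known to be sufficient for a guarantee, and a different bound might avoid worst-case perturbations altogether. It might use stability to random noise, flatness, compressibility, or a quantity not yet discovered. We therefore prove lower bounds that apply to all generalization bounds at once.

1. **The all-layer margin is necessary.** In Section 3 we feed a weak random branch into the layers of an arbitrary network. If the all-layer margin exceeds a constant multiple of the operator norm of the branch, the argument of Wei and Ma still applies. On isotropic high-dimensional data, we show that if the margin is smaller by a logarithmic factor, then no valid bound is informative. This holds for bounds with unlimited computation, and even when the branch changes almost no predictions.

2. **No efficient bound matches it.** By the converse, a small bound proves that no small harmful perturbation exists. In Section 4 we use this to refute unsatisfiable formulas. Unless NP ⊆ BPP, every polynomial-time bound certifies nothing better than random guessing on some networks for which (1.2) gives $n^{-1/2+O(1/r)}$. The task is to predict the sign of the first coordinate.

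3. **Efficient bounds must be exponential in depth.** Let $K$ be the Euclidean norm of the weights divided by $m$. Bound (1.1) is informative once $n\gtrsim K^{2r}$. We show that no efficient bound lowers the exponent below $2r-2$.

These results concern bounds that hold for every distribution and every way of producing the weights, as (1.1) and (1.2) do. They do not restrict guarantees that use held-out data or trust the training algorithm. Our hard networks are constructed, and we do not claim that gradient descent produces them.

### 1.1 Additional Related Work

Bounds for deterministic networks include those of Bartlett et al. (2017), Nagarajan and Kolter (2019a), and Li and Xu (2026). Other guarantees apply to a randomized or compressed network (Dziugaite and Roy, 2017; Arora et al., 2018), or use held-out data (Göring et al., 2026).

The closest negative results are information-theoretic. Nagarajan and Kolter (2019b) show that two-sided uniform convergence can fail, using a misclassified second sample that is distributed like the first. Gastpar et al. (2024) show that no bound depending only on the hypothesis and the sample is tight for all algorithms and distributions in overparameterized settings. We use essentially their notion of a bound. To our knowledge, no earlier work shows that the all-layer margin is necessary, or separates efficient from inefficient generalization bounds for neural networks.

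Katz et al. (2017) encode satisfiability in relu networks, and Weng et al. (2018) show that the smallest adversarial input perturbation is hard to approximate. Wei et al. (2022) describe the all-layer margin loss as intractable to optimize. Goldwasser et al. (2022) hide backdoors that are triggered by a valid signature, and our checking layer plays a similar role. Our converse uses quiet planting and the second moment method, ideas from the study of random optimization problems (Achlioptas and Coja-Oghlan, 2008; Bandeira et al., 2020).

### 1.2 Notation

Labels lie in $\{\pm1\}$, $\phi(u)=\max\{u,0\}$, and $\|\cdot\|$ is the Euclidean norm. Networks have scalar output and no biases. We write $\mathrm{err}_P(F)=\Pr_P[yF(x)\le0]$. Following Wei and Ma, the network perturbed by $\delta=(\delta_1,\dots,\delta_r)$ is

$$h_0=x,\qquad \hat h_i=W_ih_{i-1}+\delta_i\|h_{i-1}\|,\qquad h_i=\phi(\hat h_i),\qquad F(x,\delta)=\hat h_r .$$

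Its all-layer margin is $m_F(x,y)=\min\{\|\delta\|:yF(x,\delta)\le0\}$. We let $\|F\|_p$ be the $\ell_p$ norm of the vector of all weights, and $K_p(F,S)=\|F\|_p/\min_{(x,y)\in S}m_F(x,y)$. The input dimension is $d$, and the largest layer dimension, input included, is $w$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Warmup: Valid Bounds and the Hardness of the All-Layer Margin

Fix a failure probability $\beta\in(0,1/4]$.

**Definition 2.1 (Valid bound).** A *bound* is a possibly randomized function $B(F,S)$ of the parameters of a classifier and a sample. It is *valid* if

$$\Pr\big[B(F,S)<\mathrm{err}_Q(F)\big]\le\beta$$

for every $n$, every finitely supported distribution $Q$, and every randomized rule that turns $S\sim Q^n$ into $F$. It is *efficient* if it runs in randomized time polynomial in the bit length of $(F,S)$. It is *checkable* if it is deterministic and $\{(F,S,b):B(F,S)\le b\}$ is in NP.

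Any distribution-free theorem of the form "with probability $1-\beta$, all $F$ satisfy $\mathrm{err}(F)\le B(F,S)$" gives a valid bound. Priors and reference matrices fixed in advance are part of $B$. A checkable bound may be hard to find, but it has a short proof, such as a compressed network or a dual solution.

Our reductions share one construction. Take a 3-CNF formula with $v$ variables, $k=2v$ literals and at most $k$ clauses, each on distinct variables. Adding unused variables achieves this form. A *state* is a nonnegative vector $(p,q,t)\in\mathbb R^{2+k}$, with $t$ indexed by the literals. It is *positive* if $p>0$ and $q\le p/10$. It is *negative* if $q>0$ and all other coordinates are at most $q/10$.

**Lemma 2.2.** For integers $G\ge100$ and $j\ge0$, one can construct in polynomial time a relu network $T$ on states, with $j+2$ layers, width at most $3k$ and $\|T\|_1\le C(j+1)Gk$, such that:

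(a) If the formula is unsatisfiable, then $T$ is positive on positive states and negative on negative states, under every perturbation with all $\|\delta_i\|\le1/(50k^2)$. This remains true if the first perturbation is scaled by any number up to the $\ell_1$ norm of the state.

(b) Suppose $q=0$, $0<p\le1$ and $\tau G^{j+1}\ge2$. Suppose also that, for some satisfying assignment, $t_l\in[\tau,2\tau]$ on true literals and $t_l=0$ on false ones. Then $T(p,q,t)<0$.

The first $j$ layers amplify $t$, and the last two check whether $t$ encodes a satisfying assignment. A tiny perturbation can thus propose any assignment, but only a satisfying one changes the prediction. The proof is in Section A.

**Corollary 2.3.** For every $\epsilon>0$, it is NP-hard to approximate the all-layer margin of a depth-three network of bit length $L$ within a factor $2^{L^{1-\epsilon}}$.

*Proof.* Let the first layer map $x=1$ to the state $(1,0,0)$, apply $T$ with $j=0$, and take $y=1$. The margin is at least $1/(50k^2)$ if the formula is unsatisfiable, and at most $2\sqrt k/G$ otherwise. Take $G=2^{k^b}$ for a large constant $b$. ∎

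This says nothing yet about bounds that never compute the margin. The next section handles those.

## 3 A Converse to the All-Layer Margin Bound

Let inputs have unit norm. We call $P$ *$H$-spread* if two independent inputs satisfy $\Pr[|\langle x,x'\rangle|>0.9]\le e^{-H}$. The uniform distributions on the sphere and the normalized hypercube have $H\ge cd$ for large $d$.

Let $U\in\mathbb R^{N\times d}$ and $V\in\mathbb R^{k\times N}$ have independent standard Gaussian entries, independent of $S\sim P^n$. The *random branch* of strength $\tau$ is

$$g(x)=\tau V\psi(x),\qquad \psi(x)=\phi(Ux)/\sqrt N.$$

A learner sees $S$, $U$, and the values of $g$ on the training inputs. This includes training with the branch frozen in place. It outputs a network $F$ with $k$ non-input units, and the final classifier is $F_g(x)=F(x,g(x))$. The bound receives $S$ and all parameters, including $U$ and $V$, but it is not told $V$ in advance. We fix $\epsilon\in(0,1/4)$ and write $\ell=\log(nd/\epsilon)$.

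**Theorem 3.1.** Let $P$ be $H$-spread, and let the learner output networks of depth $r$ with $\|W_i\|_{\rm op}\le\Lambda$, where $\Lambda\ge1$. Put $\mu=c\,\tau\sqrt H/\ell$. Suppose that $\mu\le1$, that $N\ge(nd/\epsilon)^C$, and that

$$H\ge C\big(\ell^3+k\ell^2+kr\log(2\Lambda/\mu)\big).$$

Then every valid bound satisfies, with probability at least $1-\beta-\epsilon$,

$$B(F_g,S)\ \ge\ \Pr_P\big[m_F(x,y)\le\mu\big]-\epsilon .$$

The matching upper bound follows from Lemma 2.4 of Wei and Ma (2020). That lemma states that if each layer class has log covering number at most $\lfloor\mathcal C_i^2/\epsilon^2\rfloor$ in operator norm, then the margins $m_F$ have log covering number at most $(\sum_i\mathcal C_i)^2/\epsilon^2$ in supremum norm.

**Proposition 3.2.** Fix such a class and $\bar\mu>0$. With probability $1-\beta$, all $F$ in the class and all $g$ with $\sup_x\|g(x)\|\le\bar\mu$ satisfy

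$$\mathrm{err}_P(F_g)\le\Pr_S[m_F\le3\bar\mu]+\sqrt{\frac{(\sum_i\mathcal C_i/\bar\mu)^2+\log(1/\beta)}{2n}}.$$

*Proof.* Let $\hat m$ be an element of a $\bar\mu$-cover that is within $\bar\mu$ of $m_F$. A mistake of $F_g$ implies $\hat m\le2\bar\mu$, which implies $m_F\le3\bar\mu$. Apply Hoeffding's inequality to each event $\{\hat m\le2\bar\mu\}$ and take a union bound. ∎

For $k\le d\le N$, the map $\psi$ is 3-Lipschitz with high probability. The Sudakov–Fernique and Chevet inequalities (Vershynin, 2018) then allow $\bar\mu=C\tau\sqrt d$. When $H\asymp d$, we get $\mu\asymp\bar\mu/\ell$. So once the second term of Proposition 3.2 is small, the best possible bound is the all-layer margin error, at a scale determined up to a factor $O(\ell)$.

Actual accuracy requires much less. At a typical input, $\|g(x)\|$ is about $\tau\sqrt k$. If the margins lie well between $\tau\sqrt k$ and $\tau\sqrt d/\ell$, then $F_g$ has almost no test error, yet every valid bound is close to 1.

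Theorem 3.1 is a case of a more general statement, in which the branch may enter the model in any way. Let the learner output a continuous function $\Phi(x,\delta)$ with $\delta\in\mathbb R^k$, and set $\Phi_g(x)=\Phi(x,g(x))$. Call $(x,y)$ *$(\mu,\eta)$-vulnerable* if the set $\{\delta:\|\delta\|\le\mu,\ y\Phi(x,\delta)\le0\}$ contains an axis-parallel cube of side $\eta$. Let $\mathrm{vul}(\Phi)$ be the $P$-probability of this event.

**Theorem 3.3.** Let $P$ be $H$-spread, $N\ge(nd/\epsilon)^C$, and

$$H\ge C\ell^2\big(\mu^2/\tau^2+k+\ell\big)+Ck\log(2+\tau/\eta).\tag{3.1}$$

Then every valid bound satisfies $B(\Phi_g,S)\ge\mathrm{vul}(\Phi)-\epsilon$ with probability at least $1-\beta-\epsilon$. The same holds after any deterministic rounding of $(U,V)$ that moves each coordinate of $g$ by at most $\eta/4$.

For example, $\delta$ may be added to the second-layer pre-activations of a network. Then $\Phi_g$ is an ordinary relu network with $N$ extra units in its first layer.

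The proof hides many mistakes in $V$ without visibly changing its distribution. For each vulnerable example, fix its cube with lexicographically first center. Call the concentric cube of side $\eta/2$ its *target*.

**Lemma 3.4 (Planting Lemma).** In the setting of Theorem 3.3, let $M=\lceil100n^2/\epsilon^3\rceil$. Let $z_j=(x_j,y_j)$, $j\le M$, be fresh independent examples from $P$. There is a random matrix $V'$ such that:

(i) the laws of $(S,U,\Phi,V')$ and $(S,U,\Phi,V)$ are within $\epsilon/4$ in total variation;

(ii) with probability at least $1-\epsilon/4$, the vector $\tau V'\psi(x_j)$ lies in the target of $z_j$ for every vulnerable $z_j$.

There are two difficulties. The features $\psi(x_j)$ are strongly correlated, and the targets may have exponentially small volume. We modify $V$ along high-frequency features $\cos(\omega Ux_j)$. Each of these has correlation of order $1/\omega^2$ with $\psi(x_j)$, and almost none with the features of the other inputs. Taking $\omega^2\asymp\ell$ accounts for the logarithmic factor in Theorem 3.1. Section B gives the proof and derives Theorem 3.1.

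*Proof of Theorem 3.3.* Let $Q$ be uniform on the multiset formed by $S$ and $z_1,\dots,z_M$. Given $Q$, the sample $S$ is drawn without replacement, so its law is within $n^2/M$ of $Q^n$.

For each $Q$, consider the learning rule that draws $(\Phi,U,V')$ from its conditional law given $(Q,S)$. It outputs the resulting classifier $F'$, rounded if required. On samples that cannot occur it acts arbitrarily. Validity gives

$$\Pr[B(F',S)<\mathrm{err}_Q(F')]\le\beta+n^2/M.$$

On the event in (ii), $F'$ misclassifies every vulnerable $z_j$. By Chebyshev's inequality, at least a fraction $\mathrm{vul}(\Phi)-\epsilon/2$ of the $z_j$ are vulnerable, except with probability $1/(M\epsilon^2)$. On these two events $\mathrm{err}_Q(F')\ge\mathrm{vul}(\Phi)-\epsilon$.

Hence $B(F',S)\ge\mathrm{vul}(\Phi)-\epsilon$ with probability at least $1-\beta-\epsilon/2$. This event involves only $(S,U,\Phi,V')$ and the coins of $B$, so (i) transfers it to $V$. ∎

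**Comparison to existing lower bounds.** Nagarajan and Kolter (2019b) rule out one proof technique on specific tasks. Gastpar et al. (2024) show that each bound is loose somewhere. Theorem 3.1 applies to every bound, to every sufficiently spread distribution, and to every learner of the above form. With Proposition 3.2, it also locates the threshold at which a guarantee becomes possible.

## 4 Lower Bounds for Efficiently Computable Guarantees

Let $P_d$ be the following task. The label $y$ is uniform, and $x=(\tfrac35y,\tfrac45\xi)$ with $\xi$ uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$.

**Theorem 4.1.** Fix $r\ge4$ and $\epsilon\in(0,1/4)$, and let $B$ be an efficient valid bound. Unless NP ⊆ BPP, for infinitely many $n$ there are a dimension $d$ and a depth-$r$ relu network $F$ of bit length $n^{O(1)}$ such that

$$\|F\|_1\le n^{C/r}\quad\text{and}\quad m_F\ge n^{-C/r}\ \text{ on the whole support of }P_d,$$

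and yet

$$\Pr_{S\sim P_d^n}\big[B(F,S)\ge\tfrac12-\epsilon\big]\ge1-\beta-\epsilon .$$

The same holds for checkable valid bounds unless the polynomial hierarchy collapses. Under the randomized exponential time hypothesis, it holds for efficient bounds with depth $O(\log n)$ and with $(\log n)^{C}$ in place of $n^{C/r}$.

These networks have no test error. Theorem B.2 of Wei and Ma (2020), the formal version of (1.2), certifies error $n^{-1/2+O(1/r)}$ for them. In the last case a polylogarithmic number of examples already suffices for (1.2), while the efficient bound is still vacuous with $n$ examples.

For the proof, we connect a random branch to the coordinates $t$ in Lemma 2.2. If the formula is satisfiable, every positive example is vulnerable, and Theorem 3.3 forces $B$ up to about $1/2$. A small value of $B$ would therefore refute the formula. The details are in Section C.

We can also determine how the cost of efficiency grows with depth. Say that $B$ has *$\ell_p$-exponent* $\alpha$ at depth $r$ if there is a constant $A$ with the following property. For every depth-$r$ network $F$ and sample $S$,

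$$n\ge A\big(K_p(F,S)\log 2w\big)^\alpha\quad\Longrightarrow\quad\Pr[B(F,S)\le1/4]\ge2/3 .$$

The all-layer margin bound has $\ell_1$-exponent $2+\epsilon$ for every $\epsilon>0$, at every depth.

**Theorem 4.2.** Let $r\ge3$ and $p\in\{1,2\}$.

(a) The efficient bound (1.1) has $\ell_p$-exponent $2r$.

(b) No efficient valid bound has $\ell_p$-exponent below $p(r-1)$, unless NP ⊆ BPP. No checkable valid bound does, unless the polynomial hierarchy collapses.

Taking $p=1$ shows that efficient and inefficient bounds already separate at depth four. Taking $p=2$ places the best efficient exponent in $[2r-2,\,2r]$. To obtain this precision we replace the Gaussian branch by a lookup table, and hide the planted mistakes with a one-time pad.

## 5 Conclusion

For networks with a weak random branch, the all-layer margin determines what any valid bound can certify. Because this margin is hard to certify, efficient bounds must depend exponentially on depth in the worst case. A tractable theory without that dependence needs an ingredient beyond a large margin, such as stronger structure, trusted randomness, extra data, or knowledge of the algorithm. We leave open whether networks trained by gradient descent can be hard to certify, and where the exponent lies in $[2r-2,2r]$.

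## A Missing Proofs for Section 2

*Proof of Lemma 2.2.* Write $s=p+\frac1k\sum_lt_l$. Each of the first $j$ layers computes

$$p'=\phi(s-q),\qquad q'=\phi(q-p),\qquad t_l'=\phi\big(G(t_l-q)\big).$$

Let $i$ and $\bar i$ be the two literals of variable $i$. The last two layers output $GY$, where

$$\begin{aligned}Y={}&\sum_{i=1}^v\Big[\phi\big(G(t_i+p-q)\big)-\phi\big(G(p-q)\big)-\phi\big(G(t_i-t_{\bar i})\big)\Big]\\&+\sum_{\text{clauses }D}\phi\Big(s-q-G\sum_{l\in D}t_l\Big)-\phi\Big(\frac{s+q}2\Big).\end{aligned}$$

The bounds on width and norm follow by inspection. On a positive state, the $i$-th bracket equals $G\min\{t_i,t_{\bar i}\}$.

(a) Let $R=\max\{s,q\}$. Then $R=s$ on positive states and $R=q$ on negative states. The $\ell_1$ norm of the state is at most $2kR$. The next perturbation therefore has norm at most $R/(25k)\le R/20$.

An amplifying layer maps a positive state to one with $p'\ge0.85R$ and $q'\le0.05R$. It maps a negative state to one with $q'\ge0.85R$ and all other coordinates at most $0.05R$. So both types are preserved.

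On a negative state, every unit that enters $Y$ with a plus sign is zero. Thus $Y\le-R/2$.

On a positive state, set each variable so that its literal with the larger value of $t$ is true. Some clause $D$ is then false. The brackets sum to at least $u=G\sum_{l\in D}t_l$, and so

$$Y\ge u+\phi(s-q-u)-\frac{s+q}2\ge\frac{s-3q}2\ge0.35R .$$

The last hidden layer has at most $3k$ units, with pre-activations at most $5GkR$ in absolute value. Its perturbation changes $Y$ by at most $\sqrt{3k}\,R/(25k)$. Its perturbed norm is at most $10Gk^{3/2}R$, so the output perturbation changes $Y$ by at most $R/(5\sqrt k)$. The two changes total less than $R/3$, and the sign is preserved.

(b) Throughout the computation $q=0$, and each amplifying layer multiplies $t$ by $G$. After $j$ layers,

$$s\le1+2\tau(1+G+\dots+G^j)\le1+4\tau G^j\le\tau G^{j+1}.$$

Each clause has a true literal, so its unit is zero. Each bracket is also zero. Hence $Y=-s/2<0$. ∎

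## B Proofs for the Converse

### B.1 Proof of Lemma 3.4

The sphere can be partitioned into $e^{Cd}$ cells of diameter $0.4$. Two independent inputs fall in the same cell with probability at least $e^{-Cd}$, so $H\le Cd$.

Let $\nu=(\epsilon/nd)^{C_1}$ for a sufficiently large absolute constant $C_1$. The constant in Theorem 3.3 is chosen large relative to $C_1$. In particular $e^{-H}\le\nu^{12}$.

**Step 1: high-frequency features.** Set $\omega^2=100\log(1/\nu)$, and define

$$a(x)=-\cos(\omega Ux)/\sqrt N,\qquad\kappa=-\mathbb E[\phi(\xi)\cos\omega\xi],\qquad\xi\sim\mathcal N(0,1).$$

Note that $\|a(x)\|\le1$. Integrating by parts gives $\kappa=\omega^{-2}\big((2\pi)^{-1/2}+O(1/\omega)\big)$, so $\kappa\asymp1/\ell$.

Call $x$ *regular* if $\|\psi(x)\|\le1$ and $\langle a(x),\psi(x)\rangle\ge\kappa/2$. Call a pair $(x,x')$ *good* if both points are regular and

$$|\langle a(x),\psi(x')\rangle|,\quad|\langle a(x'),\psi(x)\rangle|,\quad|\langle a(x),a(x')\rangle|\ \le\ \nu^6 .$$

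If $\xi,\xi'$ are standard Gaussians with correlation $\rho$, then

$$\mathbb E[\cos\omega\xi\mid\xi']=e^{-\omega^2(1-\rho^2)/2}\cos(\omega\rho\xi').$$

So when $|\langle x,x'\rangle|\le0.9$, the three inner products have expectation at most $\nu^9$ in absolute value. Also $\mathbb E\|\psi(x)\|^2=1/2$ and $\mathbb E\langle a(x),\psi(x)\rangle=\kappa$.

By Bernstein's inequality, such a pair fails to be good with probability at most $Ce^{-cN\nu^{12}}\le\nu e^{-H}$ over $U$. By Markov's inequality, with probability at least $1-\nu$ the matrix $U$ satisfies

$$\Pr_{x,x'\sim P}[(x,x')\text{ is not good}]\le2e^{-H}.\tag{B.1}$$

If (B.1) fails, set $V'=V$. From now on, fix a $U$ for which it holds.

Let $E\subseteq\mathbb R^N$ be a subspace of dimension at most $3M$, with orthogonal projection $\Pi_E$. The matrix $\Sigma=\mathbb E[a(x)a(x)^\top]$ satisfies

$$\|\Sigma\|_{\rm fro}^2=\mathbb E\langle a(x),a(x')\rangle^2\le3\nu^{12}.$$

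Therefore $\mathbb E\|\Pi_Ea(x)\|^2=\mathrm{tr}(\Pi_E\Sigma)\le3\sqrt M\nu^6$. Call $x$ *usable for $E$* if it is regular and $\|\Pi_Ea(x)\|\le\nu^2$. A random input is unusable with probability at most $4\sqrt M\nu^2$.

For usable $x$, let $b$ be the unit vector along $\Pi_{E^\perp}a(x)$, and put $\lambda=\langle b,\psi(x)\rangle$. We have $\langle\Pi_{E^\perp}a(x),\psi(x)\rangle\ge\kappa/4$, so this projection has norm between $\kappa/4$ and 1. It follows that

$$\kappa/4\le\lambda\le1,\qquad|\langle b,\psi(x')\rangle|\le\nu,\qquad|\langle b,b'\rangle|\le\nu.\tag{B.2}$$

The second bound holds whenever $(x,x')$ is good. The third holds if, in addition, $x'$ is usable for $E$, with vector $b'$.

**Step 2: the construction.** Let $E_0$ be the span of the features $\psi(x)$ of the training inputs, and let

$$E_j=E_{j-1}+\mathrm{span}\{\psi(x_j),a(x_j)\}.$$

Call $z_j$ *active* if it is vulnerable and $x_j$ is usable for $E_{j-1}$. Start from $V_0=V$. If $z_j$ is not active, put $c_j=0$ and $V_j=V_{j-1}$. Otherwise draw $\zeta_j$ so that $\tau\zeta_j$ is uniform on the target of $z_j$, and put

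$$V_j=V_{j-1}+c_jb_j^\top,\qquad c_j=\frac{\zeta_j-V_{j-1}\psi(x_j)}{\lambda_j}.$$

Then $V_j\psi(x_j)=\zeta_j$. Later updates are orthogonal to $E_j$, so they preserve this identity exactly. Set $V'=V_M$.

Let $\sigma=\sqrt k+2\sqrt{\log(1/\nu)}$. Let $\mathcal G$ be the event that:

- each $x_j$ is usable for $E_{j-1}$;
- all pairs $(x_i,x_j)$ with $i\ne j$ are good;
- $\|V\psi(x_j)\|\le\sigma$ and $\|Vb_j\|\le\sigma$ for all $j$.

The vectors $\psi(x_j)$ and $b_j$ are independent of $V$. Gaussian concentration and a union bound give

$$\Pr[\mathcal G^c]\le4M^{3/2}\nu^2+2M^2e^{-H}+2M\nu^2\le\nu .$$

On $\mathcal G$ every vulnerable example is active. This proves (ii).

On $\mathcal G$, the bounds (B.2) also give

$$\|c_j\|\le\frac4\kappa\Big(\frac\mu\tau+\sigma+\nu\sum_{i<j}\|c_i\|\Big).$$

Since $8M\nu\le\kappa$, induction yields $\|c_j\|\le(8/\kappa)(\mu/\tau+\sigma)$. For active $z_j$ we have $V_jb_j=Vb_j+c_j$. Hence, on $\mathcal G$,

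$$\|V_jb_j\|\le R:=\frac9\kappa\Big(\frac\mu\tau+\sigma\Big).\tag{B.3}$$

By (3.1), we have $k,R^2\le H\le Cd$, and

$$(2\tau/\eta)^k(2\pi)^{k/2}e^{R^2/2}\le e^{H/2}.\tag{B.4}$$

**Step 3: one update is nearly invisible.** Fix $j$, write $E=E_{j-1}$, and condition on

$$S,\quad U,\quad\Phi,\quad z_1,\dots,z_{j-1},\quad\text{the earlier }\zeta_i,\quad V\Pi_E.$$

The learner and the earlier updates have used $V$ only through $V\Pi_E$. So $V_{j-1}$ is a fixed matrix plus a standard Gaussian matrix with rows in $E^\perp$. Let $X$ have this conditional law.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. For an active example $z=(x,y)$, let $f_z\le(2\tau/\eta)^k$ be the density of $\zeta$. The update keeps $X(I-bb^\top)$, and it replaces the independent standard Gaussian vector $Xb$ by $(\zeta-X(I-bb^\top)\psi(x))/\lambda$. Given $z_j=z$, the law of $V_j$ therefore has density

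$$L_z(X)=\frac{\lambda^kf_z(X\psi(x))}{\varphi(Xb)}$$

with respect to the law of $X$. Put $\tilde L_z=L_z\mathbb 1\{\|Xb\|\le R\}$. By (B.4), $\tilde L_z\le e^{H/2}$. For inactive $z$, put $L_z=\tilde L_z=1$.

We bound $\mathbb E_X[\tilde L_z\tilde L_{z'}]$ in three cases. If either example is inactive, it is at most 1. If the pair is not good, it is at most $e^{H/2}$.

In the remaining case both examples are active and the pair is good. Write

$$X=X^\circ+ub^\top+u'b'^\top,\qquad X^\circ b=X^\circ b'=0 .$$

The pair $(u,u')\in\mathbb R^{2k}$ is independent of $X^\circ$ and has density

$$\big(1-\langle b,b'\rangle^2\big)^{k/2}(2\pi)^{-k}\exp\big(-\|X-X^\circ\|_{\rm fro}^2/2\big).$$

By (B.2), $\|X-X^\circ\|^2_{\rm fro}\ge(1-\nu)(\|Xb\|^2+\|Xb'\|^2)$. Where both indicators equal 1, the density is thus at most $e^{\nu R^2}\varphi(Xb)\varphi(Xb')$. This cancels the two denominators.

For fixed $X^\circ$, the map $(u,u')\mapsto(X\psi(x),X\psi(x'))$ is affine. Its determinant is

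$$\big(\lambda\lambda'-\langle b,\psi(x')\rangle\langle b',\psi(x)\rangle\big)^k\ge(\lambda\lambda'-\nu^2)^k .$$

Changing variables and using $\int f_z=\int f_{z'}=1$, we get

$$\mathbb E_X[\tilde L_z\tilde L_{z'}]\le e^{\nu R^2}\big(1-16\nu^2/\kappa^2\big)^{-k}\le1+C\nu d .$$

Let $L=\mathbb E_zL_z$ and $\tilde L=\mathbb E_z\tilde L_z$, with $z\sim P$. The three cases and (B.1) give

$$\mathbb E_X\tilde L^2\le1+C\nu d+2e^{-H/2}.$$

Put $\pi=1-\mathbb E_X\tilde L$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E_X|L-1|\le\pi+\big(\mathbb E_X\tilde L^2-1+2\pi\big)^{1/2}.$$

Here $\pi$ is the conditional probability that $z_j$ is active and $\|V_jb_j\|>R$. By (B.3), its average over the conditioning is at most $\nu$. Jensen's inequality now shows that the laws of $(S,\Phi,V_{j-1})$ and $(S,\Phi,V_j)$ are within $C\sqrt{\nu d}$.

Summing over $j$ and including the exceptional matrices $U$, the total distance is at most $\nu+CM\sqrt{\nu d}\le\epsilon/4$. This proves (i). ∎

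### B.2 Proof of Theorem 3.1

**Claim B.1.** If $\|x\|=1$ and $m_F(x,y)\le\mu\le1$, then $(x,y)$ is $(4\mu,\eta)$-vulnerable for $\Phi(x,\delta)=F(x,\delta)$, with $\eta=k^{-1}(\mu/10\Lambda)^r$.

*Proof.* Take a misclassifying $\delta$ with $\|\delta\|\le\mu$, and let $h_i$ be its hidden layers. Let $j<r$ be the first index with $\|h_j\|\le\mu\|h_{j-1}\|$, or let $j=r$ if there is none. Then $\|h_{j-1}\|\ge\mu^{j-1}$.

If $j<r$, subtract $h_j/\|h_{j-1}\|+\mu\mathbf 1/\sqrt k$ from $\delta_j$. All pre-activations of layer $j$ become at most $-\mu^r/\sqrt k$, and the output is zero as long as they stay nonpositive. If $j=r$, subtract $y\mu$ from $\delta_r$, so that $yF(x,\delta)\le-\mu^r$. In both cases the new perturbation has norm at most $3\mu$.

On the ball $\|\delta\|\le4$ we have $\|h_i\|\le(5\Lambda)^i$. By induction, $\hat h_i$ is Lipschitz in $\delta$ there, with constant $i(5\Lambda)^{i-1}\le(10\Lambda)^r$. So every perturbation within distance $\sqrt k\,\eta\le\mu$ of the new one also misclassifies. That ball contains a cube of side $\eta$. ∎

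Apply Theorem 3.3 with radius $4\mu$ and this $\eta$. For small $c$, the term $C\ell^2(4\mu/\tau)^2$ is at most $H/2$. The hypothesis on $H$ gives $\tau\le1$ and $k\le Cd$. Hence

$$\log(2+\tau/\eta)\le C\ell+r\log(10\Lambda/\mu).$$

The other terms of (3.1) therefore total at most $H/2$. By Claim B.1, $\mathrm{vul}(\Phi)\ge\Pr_P[m_F\le\mu]$. ∎

## C Proofs for Efficiently Computable Guarantees

Both reductions sample a pair $(F,S)$ from a formula and accept if $B(F,S)$ is small. Suppose unsatisfiable formulas are accepted more often than satisfiable ones, by a constant gap. If $B$ is efficient, repetition gives NP ⊆ BPP. If $B$ is checkable, a verifier can publish its coins and ask for proofs that $B$ is small. This gives coNP ⊆ AM, which collapses the polynomial hierarchy (Boppana et al., 1987).

### C.1 Proof of Theorem 4.1

Given a formula with $k$ large, set $n=k^r$ and $d=k^4+1$. By Hoeffding's inequality, $P_d$ is $(d/4)$-spread. Choose a perfect square $N$ with $d^3\le N\le n^C$ that is large enough for Theorem 3.3 at accuracy $\epsilon/4$. Put

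$$\tau=N^{-3},\qquad G=\max\big\{100,\ \lceil(2/\tau)^{1/(r-3)}\rceil\big\}.$$

Let $x^{(1)}$ be the first coordinate of $x$. The first layer of $F$ computes

$$p_1=\phi(x^{(1)}),\qquad q_1=\phi(-x^{(1)}),\qquad\phi(N^{-3/2}Ux)=\psi(x)/N .$$

The second layer applies the weights $N^{-2}V$ to the last block, and produces the state

$$p=\phi(p_1-q_1),\qquad q=\phi(q_1-p_1),\qquad t=\phi(g(x)).$$

The remaining layers are $T$ from Lemma 2.2, with $j=r-4$.

Round $U$ and $V$ finely enough that each coordinate of $g$ moves by at most $\tau/4$. Except with negligible probability, $O(\log N)$ bits per entry suffice. The rounded matrices can be sampled in polynomial time, with negligible error in total variation. The reduction draws $S\sim P_d^n$ and accepts if $B(F,S)\le1/2-\epsilon$.

*Satisfiable formulas.* Let $\Phi(x,\delta)$ be the network with $\delta$ in place of $g(x)$, and fix a satisfying assignment. Consider the cube with $\delta_l\in[\tau,2\tau]$ on true literals and $\delta_l\in[-\tau,0]$ on false ones. By Lemma 2.2(b), it shows that every positive example is $(2\tau\sqrt k,\tau)$-vulnerable. Condition (3.1) holds because $\ell=O(r\log k)$ and $H\ge k^4/4$. By Theorem 3.3, the acceptance probability is at most $\beta+\epsilon/4+o(1)$.

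*Unsatisfiable formulas.* With probability $1-o(1)$, the two random weight blocks each have $\ell_1$ norm at most $10^{-3}$. Consider any example in the support of $P_d$, and any perturbation of norm at most $1/(50k^2)$. After two layers, the state coordinate matching the label is at least $0.58$, and all others are at most $0.01$. Lemma 2.2(a) gives

$$m_F\ge\frac1{50k^2}\ge n^{-C/r},\qquad\|F\|_1\le CrGk\le n^{C/r}.\tag{C.1}$$

If all large unsatisfiable formulas were accepted with probability at least $\beta+\epsilon/2$, the stated collapse would follow. Otherwise infinitely many are accepted with smaller probability. For each large such formula, averaging over $(U,V)$ gives a fixed $F$ that satisfies (C.1) and is accepted with probability at most $\beta+\epsilon$.

For the last assertion, take $n=2^{\lceil\sqrt k\rceil}$, $G=100$, and $r=O(\log n)$ with $\tau G^{r-3}\ge2$. Now $\ell=O(\sqrt k)$, so (3.1) still holds. Both $\|F\|_1$ and $1/m_F$ are polynomial in $\log n$. The reduction runs in time $2^{O(\sqrt k)}$. By the sparsification lemma (Impagliazzo et al., 2001), the randomized exponential time hypothesis rules out deciding satisfiability in this time. ∎

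### C.2 Proof of Theorem 4.2

(a) Let $(x,y)$ be correctly classified, with unperturbed layers $h_i$. For $i<r$, the perturbation $\delta_i=-h_i/\|h_{i-1}\|$ makes the output zero. So does $\delta_r=-F(x)/\|h_{r-1}\|$. Multiplying these $r$ upper bounds on the margin gives

$$m_F(x,y)^r\le yF(x)/\|x\| .$$

By homogeneity we may normalize the inputs. Then $\Gamma:=\prod_i\|W_i\|_{\rm fro}/\gamma$ satisfies $1\le\Gamma\le K_2^r\le K_1^r$.

Golowich et al. (2018, Theorem 1) show that networks with $\|W_i\|_{\rm fro}\le1$ have Rademacher complexity at most $C\sqrt{r/n}$ on the unit ball. The margin bound of Koltchinskii and Panchenko (2002), with a union bound over dyadic values of $\Gamma$, then gives the valid bound

$$C\,\frac{\sqrt r\,\Gamma+\sqrt{\log(1/\beta)}}{\sqrt n}.$$

It can be rounded up in polynomial time, and it has exponent $2r$.

(b) Suppose $B$ has exponent $\alpha<p(r-1)$. Given a formula, put $G=k^b$ for a large integer constant $b$, and set

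$$\tau=2G^{2-r},\qquad M=G^{p(r-1)},\qquad n=\lfloor M/4\rfloor .$$

Draw keys $u_1,\dots,u_M$ and table rows $\Theta_1,\dots,\Theta_M$ independently and uniformly from $\{\pm1\}^v$. Let $Q$ be uniform on the $2M$ examples with input $(y,e_a,u_a)$ and label $y$, where $e_a\in\mathbb R^M$ is a standard basis vector.

The first layer of $F$ produces the state with first coordinates $\phi(y)$ and $\phi(-y)$, and with

$$t_i=\tfrac\tau2|\Theta_{a,i}+u_{a,i}|,\qquad t_{\bar i}=\tfrac\tau2|\Theta_{a,i}-u_{a,i}| .$$

Both $\Theta_{a,i}$ and $u_{a,i}$ are linear in the input. Each absolute value is therefore a sum of two relu units, which the next layer adds. The Euclidean norm of this hidden layer is at most the $\ell_1$ norm of the state. The remaining layers are $T$ with $j=r-3$.

Since $\tau M^{1/p}=2G$, we have $\|F\|_p\le CrGk$. The reduction draws $S\sim Q^n$ and accepts if $B(F,S)\le1/4$. It runs in polynomial time.

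*Unsatisfiable formulas.* Inputs have norm at most $k$. A perturbation of norm at most $1/(50k^2)$ thus moves each first-layer unit by at most $0.01$, and the state has the type given by its label. By Lemma 2.2(a), $K_p\le CrGk^3$. For large $b$ and $k$ this gives $n\ge A(K_p\log2w)^\alpha$. The acceptance probability is at least $2/3$.

*Satisfiable formulas.* Fix a satisfying assignment $\chi\in\{\pm1\}^v$. For each choice of keys, consider the following learning rule for $Q$. It draws $\Theta_a$ uniformly if the index $a$ occurs in $S$. Otherwise it sets $\Theta_{a,i}=\chi_iu_{a,i}$.

By Lemma 2.2(b), the resulting network misclassifies the positive example at every unseen index. Its error is at least $3/8$. By validity, $B\le1/4$ with probability at most $\beta\le1/4$.

Now average over the keys. Given $S$, the unseen keys are independent and uniform, so the table produced by this rule is uniform and independent of $S$. The pair $(F,S)$ therefore has exactly the law sampled by the reduction. The acceptance probability is at most $1/4$, which gives the required gap. ∎
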